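# Exact Learning Rates of the ERM Scheme for Quantile Regression

Claude

*Autonomous unpublished manuscript*

We determine the learning rate of empirical risk minimization (ERM) with the pinball loss under a noise condition of $p$-average type $q$, when the $\ell^2$-empirical entropy of the hypothesis space is $O(\varepsilon^{-\iota})$ with $0<\iota<2$. With $r=pq/(p+1)$, the power index in $L^r$ is $1/(2q-\min\{r,2-\iota\})$. This exceeds the known index whenever $r<2$. Lower bounds for arbitrary estimators show that the rate is exact, including its logarithmic factors and its dependence on the confidence level. We also find the exact minimax rate in every $L^s$, $0<s<\infty$. One scheme without tuning parameters attains all these rates, while ERM does not.

## 1. Introduction

This paper asks how fast ERM learns a conditional quantile. Let $X$ be a measurable space and $\rho$ a distribution on $Z=X\times\mathbb R$, with marginal $\rho_X$ and conditional distribution functions $F_x(t)=\rho((-\infty,t]\mid x)$. For a level $\tau\in(0,1)$, the target $f^*=f_{\tau,\rho}$ satisfies $F_x(f^*(x)-)\le\tau\le F_x(f^*(x))$. The *pinball loss* is $L_\tau(t)=\max\{\tau t,(\tau-1)t\}$.

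The hypothesis space $\mathscr H$ consists of measurable functions $X\to[-1,1]$. For measurability, we suppose that each of them is the pointwise limit of a sequence from a fixed countable subset of $\mathscr H$. Compact subsets of $C(X)$ have this property. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, $m\ge2$, the ERM scheme returns any
$$f_{\mathbf z}\in\arg\min_{f\in\mathscr H}\frac1m\sum_{i=1}^mL_\tau(y_i-f(x_i)).\tag{1}$$

Write $\|\cdot\|_s$ for the (quasi)norm of $L^s_{\rho_X}$. Under the noise and capacity conditions recalled in Section 2, Xiang [1, Theorem 4] proved that, with confidence $1-\delta$,
$$\|f_{\mathbf z}-f^*\|_r\le Cm^{-\vartheta}\log\frac2\delta,\qquad \vartheta=\frac1{2q-(1-\iota/2)\min\{r,2\}}.\tag{2}$$
Steinwart and Christmann [2] obtain the same index for kernel schemes with the corresponding eigenvalue decay, when the target lies in the kernel space. Both analyses use the noise condition through a variance-expectation bound, as does the general theory of fast rates [3–6]. To our knowledge, $\vartheta$ is the best index available under these conditions. In binary classification over VC classes, Hanneke, Wang, and Xu [7] recently removed a logarithm from the variance-based rate by treating regions with different noise levels separately.

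Our aim is to replace (2) by the exact rate. For real-valued classes, the loss in the variance-based rate turns out to be a power of $m$. We split the input space by noise level, as in [7], and we also split $f-f^*$ by amplitude. The resulting pieces are controlled by an entropy estimate for sparse vectors, proved by adapting the method of Mendelson and Vershynin [8].

## 2. Noise Condition and Main Results

**Definition 1.** Let $p\in(0,\infty]$, $q\in[1,\infty)$, and $B\ge1$. We write $\rho\in\mathscr P(p,q,B)$ if $|f^*|\le1$ and there is a measurable $\gamma:X\to(0,1]$ with $\|\gamma^{-1}\|_p\le B$ such that, for almost every $x$ and all $0<t\le2$,
$$\min\{F_x(f^*(x)+t)-\tau,\ \tau-F_x(f^*(x)-t)\}\ge\gamma(x)(t/2)^{q-1}.\tag{3}$$

This covers unique $\tau$-quantiles of *$p$-average type $q$* in the sense of [1, 2]. For $q>1$, that condition gives each open interval of length $t\le\varrho_x$ adjacent to $f^*(x)$ a mass of at least $b_xt^{q-1}$, where $\varrho_x\le2$, and it sets $\gamma(x)=b_x\varrho_x^{q-1}$. Using the length $\varrho_xt/2$ gives (3). For $q=1$, (3) is the condition of [2, Definition 2.1]. Unlike [1, 2], we do not need a bounded response.

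**Definition 2.** For a function class $\mathscr F$, let $\mathcal N_2(\mathscr F,\varepsilon)$ be the supremum, over all empirical measures $Q$, of the least number of closed $L^2(Q)$ balls of radius $\varepsilon$ that cover $\mathscr F$.

**Assumption.** For some $a>0$ and $\iota\in(0,2)$,
$$\log\mathcal N_2(\mathscr H,\varepsilon)\le a\varepsilon^{-\iota}\qquad\text{for all }\varepsilon>0.\tag{4}$$

Put
$$r=\frac{pq}{p+1},\qquad\alpha=\frac p{p+2},\qquad\kappa=2q-2+\iota,$$
where expressions in $p$ are read as limits if $p=\infty$. Let $\lambda_m=1$ for $p<\infty$ and $\lambda_m=\log m$ for $p=\infty$. For $0<s<\infty$ define
$$R_s(m)=\begin{cases}m^{-1/\kappa},&s<\alpha\kappa,\\ (\lambda_m\log m/m)^{1/\kappa},&s=\alpha\kappa,\\ (\lambda_m/m)^{\alpha/s},&s>\alpha\kappa.\end{cases}\tag{5}$$
Since $r/\alpha=2q-r$, the three cases for $s=r$ are $r+\iota>2$, $r+\iota=2$, and $r+\iota<2$. Positive constants $C,c$ may change from line to line and depend only on $p,q,B,a,\iota,\tau,s$.

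**Theorem 3.** *Let $\rho\in\mathscr P(p,q,B)$, let $\mathscr H$ satisfy (4), and let $f^*\in\mathscr H$. For $0<\delta<1$, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f^*\|_r\le C\Delta(m,\delta),\qquad\Delta(m,\delta)=R_r(m)+\Big(\frac{\log(2/\delta)}m\Big)^{1/(2q-\min\{r,2\})}.\tag{6}$$
*In particular, the power index is*
$$\vartheta^*=\frac1{2q-\min\{r,\,2-\iota\}}.$$

**Theorem 4.** *Fix $p,q,a,\iota$ and $B\ge2^{3+1/p}/\min\{\tau,1-\tau\}$. There are a countable set $X$ and a class $\mathscr H_0$ satisfying (4) such that the following hold for every $m\ge2$ and every estimator $\hat f$.*

*(i) For each $s>0$, there is $\rho\in\mathscr P(p,q,B)$ with $f^*\in\mathscr H_0$ under which $\|\hat f-f^*\|_s\ge cR_s(m)$ with probability at least $1/7$.*

*(ii) For $2e^{-m}\le\delta\le1/8$, there is such a $\rho$ under which $\|\hat f-f^*\|_r\ge c\Delta(m,\delta)$ with probability greater than $\delta$.*

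*Remark 5.* We have $\vartheta^*>\vartheta$ exactly when $r<2$. This includes all cases with $q<2$ and all cases with $q=2$, $p<\infty$. When $r+\iota<2$, the capacity does not affect the index at all. For $r\ge2$, Theorem 4 shows that $\vartheta$ cannot be improved, and (6) sharpens the dependence on $\delta$.

The lower bounds also hold in the narrower setting of [1]. The distributions used are supported in $X\times[-1,1]$ and have quantiles of $p$-average type $q$ as defined in [2]. For $p<\infty$, $X$ is a compact metric space and $\mathscr H_0$ is compact in $C(X)$. For $p=\infty$, each sample size uses only finitely many points and functions.

Other norms call for another scheme. For $h>0$ put
$$\varphi_h(u)=\min\{1,(|u|/h-1)_+\},\qquad\chi_h(u)=\min\{1,(1/2+2u/h)_+\}.$$
Writing $f_i=f(x_i)$ and $g_i=g(x_i)$, define the antisymmetric statistic
$$T_h(f,g)=\frac1m\sum_{i=1}^m\operatorname{sgn}(f_i-g_i)\,\varphi_h(f_i-g_i)^2\Big[\chi_h\Big(\frac{f_i+g_i}2-y_i\Big)-\tau\Big].$$
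For $k\ge0$ let $h_k=2^{-k}$, and choose $\hat f_k\in\mathscr H$ that minimizes $\sup_{g\in\mathscr H}T_{h_k}(f,g)$ to within $1/m$. Set $\tilde f_0=\hat f_0$. For $k\ge1$, let $\tilde f_k(x)$ be the point of $[\tilde f_{k-1}(x)-6h_k,\tilde f_{k-1}(x)+6h_k]$ nearest to $\hat f_k(x)$. The output is $\tilde f_{\mathbf z}=\lim_k\tilde f_k$, which depends only on $\mathbf z$, $\tau$, and $\mathscr H$. Estimation by pairwise comparisons follows [12, 13], and a related combination of scales appears in [14].

**Theorem 6.** *Under the assumptions of Theorem 3, $\mathbb E\|\tilde f_{\mathbf z}-f^*\|_s^s\le CR_s(m)^s$ for every $0<s<\infty$.*

Thus $R_s(m)$ is the exact minimax rate in $L^s$. For ERM, Theorem 3 and boundedness give the index $\vartheta^*\min\{1,r/s\}$ in $L^s$, and this index is also exact.

**Proposition 7.** *Let $s>0$ and let $B$ be sufficiently large. For each $m\ge2$ there are a finite $\mathscr H$ and a distribution $\rho$ satisfying the assumptions of Theorem 3 such that, with probability at least $c$, every minimizer in (1) has $\|f_{\mathbf z}-f^*\|_s\ge cm^{-\vartheta^*\min\{1,r/s\}}$.*

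Comparison with (5) shows that ERM has the optimal worst-case index in $L^s$ if and only if $(s-r)(r+\iota-2)\le0$.

We illustrate Theorem 3 on the two classes considered in [1].

*Example 8.* A ball of the Sobolev space $H^\sigma([0,1]^n)$, $\sigma>n/2$, satisfies (4) with $\iota=n/\sigma$. Take $n=\sigma=1$. For $q=2$ and $p=1$, the $L^1$ rate improves from $m^{-2/7}$ to $(\log m/m)^{1/3}$. For $q=1$ and $p=\infty$, it improves from $m^{-2/3}$ to $(\log m)^2/m$.

*Example 9.* The unit ball of a Gaussian kernel space on $[0,1]^n$ satisfies (4) for every $\iota>0$. If $r<2$ and $p<\infty$, ERM therefore has the rate $m^{-1/(2q-r)}$, with no logarithmic factor and no loss in the index.

## 3. Error Analysis

Write $Pg=\int g\,d\rho$ and $P_mg=\frac1m\sum_ig(z_i)$. For $f:X\to[-1,1]$ put
$$u_f=f-f^*,\qquad g_f(x,y)=L_\tau(y-f(x))-L_\tau(y-f^*(x)).$$
Then $|g_f|\le|u_f|\le2$, and $Pg_f$ is the excess generalization error. The following facts are essentially from [2].

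**Proposition 10.** *Let $\rho\in\mathscr P(p,q,B)$, $s>0$, $b=s(p+1)/p$, and $\theta=\min\{r,2\}/q\le1$. Then*
$$Pg_f\ge\frac{2^{1-q}}qP(\gamma|u_f|^q),\qquad\|u_f\|_s^b\le BP(\gamma|u_f|^b),\qquad Pg_f^2\le C(Pg_f)^\theta.\tag{7}$$

*Proof.* The conditional mean of $g_f$ is $\int_0^{u_f(x)}(F_x(f^*(x)+t)-\tau)\,dt$, so (3) gives the first inequality. The second is Hölder's inequality applied to $|u_f|^s=(\gamma|u_f|^b)^{p/(p+1)}\gamma^{-p/(p+1)}$. For $s=r$ we have $b=q$, and hence $\|u_f\|_r^q\le CPg_f$. The third follows from $Pg_f^2\le\|u_f\|_2^2\le4\|u_f\|_r^{\min\{r,2\}}$. □

The uniform bounds (13), (15), (16), and (17) below are preserved under pointwise limits of $f$. In proving them we may therefore take $\mathscr H$ countable.

### 3.1. Error Decomposition

We decompose the error by amplitude and by noise level. The amplitudes are $h_k=2^{-k}$ for $0\le k\le K$, where
$$K=\lfloor\kappa^{-1}\log_2m\rfloor,\qquad v_k=\frac{h_k^{-\kappa}}m.$$
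Thus $2^{-\kappa}<v_K\le1$ and $h_K\asymp m^{-1/\kappa}$. The noise levels are the sets $X_j=\{2^{-j-1}<\gamma\le2^{-j}\}$, $j\ge0$, with masses $\pi_j=\rho_X(X_j)$. The sample error at one amplitude will be measured by
$$\Phi(v)=v\sum_{j\ge0}2^j\log\big(1+2^{-j}\sqrt{\pi_j/v}\big).$$
We have
$$\Phi(tv)\le t\Phi(v)\quad(t\ge1),\qquad\Phi(v)\ge v\log2\quad(v\le1).\tag{8}$$
The second inequality uses $\log(1+x)\ge x\log2$ on $[0,1]$ and $\sum_j\sqrt{\pi_j}\ge1$. The next lemma adds up the amplitudes.

**Lemma 11.** *For $s>0$ and $b=s(p+1)/p$,*
$$h_K^b+\sum_{k=0}^Kh_k^b\Phi(v_k)\le CR_s(m)^b.$$

*Proof.* In all cases $h_K\le CR_s(m)$, so only the sum needs a bound.

If $p=\infty$, then $\pi_j=0$ for $2^j>B$. Hence $\Phi(v_k)\le2Bv_k\log(1+v_k^{-1/2})\le Cv_k(K+1-k)$. The claim follows from
$$\frac1m\sum_{k=0}^K(K+1-k)h_k^{s-\kappa}\asymp R_s(m)^s.\tag{9}$$

Let $p<\infty$ and $\beta=(p+1)/(p+2)$. Put
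$$w_j=\sum_{i\ge0}2^{-|i-j|}2^{ip}\pi_i,\qquad e_j=2^{-j(p+2)}w_j.$$
Then $\sum_jw_j\le3B^p$, $e_j\ge4^{-j}\pi_j$, and $0<e_{j+1}\le e_j/2$. With $\Lambda(t)=t^{-1/(p+2)}\log(1+\sqrt t)$, it follows that
$$\Phi(v_k)\le v_k^\beta A_k,\qquad A_k=\sum_jw_j^{1/(p+2)}\Lambda(e_j/v_k).$$
Since $0<1/(p+2)<1/2$, we have $\Lambda(t)\le C\min\{t,1/t\}^c$. Both $e_j$ and $v_k$ vary at least geometrically, so the matrix $\Lambda(e_j/v_k)$ has row and column sums at most $C$. Hölder's inequality gives
$$\sum_kA_k^{p+2}\le C\sum_k\sum_jw_j\Lambda(e_j/v_k)\le C.$$

The sum in the lemma is at most $m^{-\beta}\sum_{k\le K}A_kh_k^{b-\kappa\beta}$, and $b-\kappa\beta$ has the sign of $s-\alpha\kappa$. For a negative sign this is at most $Ch_K^b$. For a positive sign it is at most $Cm^{-\beta}$. If $s=\alpha\kappa$, Hölder's inequality bounds it by $Cm^{-\beta}(K+1)^\beta$. As $\beta=\alpha b/s$, these are the three cases of (5). □

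### 3.2. Concentration Inequalities and Sample Error

Lemmas 12 and 13 follow the splitting, counting, and coordinate extraction of [8], whose counting step goes back to [9]. The additional point is to compare the variance of a coordinate with its probability of being nonzero. This keeps the shattering scale independent of the sparsity.

**Lemma 12.** *Let $\xi$ be a bounded random variable and $t>0$. If $\operatorname{Var}\xi>22t^2\Pr(\xi\ne0)$, there is $w\in t\mathbb Z$ such that $\Pr(\xi\le w)$ and $\Pr(\xi\ge w+t)$ are positive and*
$$\sqrt{\Pr(\xi\le w)}+\sqrt{\Pr(\xi\ge w+t)}\ge1.$$

*Proof.* Suppose there is no such $w$. Let $M$ be a median, chosen as $0$ if $\Pr(\xi\ne0)\le1/2$. Then $\Pr(\xi\ne M)\le2\Pr(\xi\ne0)$.

For $w\in t\mathbb Z$ with $w\ge M$, put $x=\Pr(\xi>w)\le1/2$. Our supposition gives $\Pr(\xi>w+t)\le(1-\sqrt{1-x})^2\le x/2$. The same argument applies to the lower tail. Therefore
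$$\Pr(|\xi-M|>(j+1)t)\le2^{-j}\Pr(\xi\ne M),\qquad j\ge0.$$
Integration gives
$$\mathbb E(\xi-M)^2\le t^2\Big(1+\sum_{j\ge0}(2j+3)2^{-j}\Big)\Pr(\xi\ne M)\le22t^2\Pr(\xi\ne0),$$
a contradiction. □

Say that a class of $[-1,1]$-valued functions has *capacity $D$* if $D\ge1$ and it satisfies (4) with $D$ in place of $a$. We regard vectors in $\mathbb R^n$ as functions on $\{1,\dots,n\}$. Let $|g|_0$ be the number of nonzero coordinates of $g$, and let $\sigma_i$ be independent uniform signs.

**Lemma 13.** *Let $G\subset[-1,1]^n$ have capacity $D$. For $\ell>0$ put $W_\ell=\sup\{|\sum_i\sigma_ig_i|:g\in G,\ |g|_0\le\ell\}$, with $\sup\emptyset=0$. Then*
$$\mathbb EW_\ell\le C\sqrt{D\ell\log(e+n/\ell)}.$$

*Proof.* We may assume $1\le\ell\le n$. Let $0<\varepsilon\le1$. Let $A\subset\{g\in G:|g|_0\le\ell\}$ be $\varepsilon\sqrt\ell$-separated in the Euclidean norm, with $|A|\ge2$. We claim that $L=\log|A|$ satisfies
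$$L\le CD\varepsilon^{-\iota}\log\frac{2^{15}n}{\ell\varepsilon^3}.\tag{10}$$
All these vectors have norm at most $\sqrt\ell$. Hence (10) and Dudley's entropy integral [15, Chapter 13] give
$$\mathbb EW_\ell\le C\sqrt{D\ell}\int_0^1\varepsilon^{-\iota/2}\Big(\log\frac{2^{15}n}{\ell\varepsilon^3}\Big)^{1/2}d\varepsilon,$$
which proves the lemma because $\iota<2$. It remains to prove (10).

*Step 1: extraction.* Let $\mu=\min\{1,96L/(\ell\varepsilon^2)\}$. We find a set $J$ of at most $2\mu n$ coordinates on which every $g\in A$ has at most $2\mu\ell$ nonzero entries, and on which distinct elements of $A$ have squared distance at least $\mu\ell\varepsilon^2/2$.

For $\mu=1$, take all coordinates. Otherwise keep each coordinate independently with probability $\mu$. Chernoff's lower tail bound, applied to the terms $(g_i-g_i')^2/4\in[0,1]$, shows that a given distance requirement fails with probability at most $e^{-\mu\ell\varepsilon^2/32}=|A|^{-3}$. Each size requirement fails with probability at most $e^{-\mu\ell/3}\le|A|^{-3}$. There are $\binom{|A|}2+|A|+1<|A|^3$ requirements, so $J$ exists.

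*Step 2: many shattered pairs.* Let $t=\varepsilon/20$. For $S\subset J$ and $w\in(t\mathbb Z)^S$, say that $A'\subset A$ *shatters* $(S,w)$ if for each $S'\subset S$ some $g\in A'$ has $g\le w$ on $S'$ and $g\ge w+t$ on $S\setminus S'$. Let $\Sigma(A')$ count the shattered pairs, including the empty one. We show by induction that $\Sigma(A')\ge\sqrt{|A'|}$ for nonempty $A'$.

This is clear for singletons. Otherwise let $g,g'$ be independent and uniform on $A'$. By Step 1,
$$\sum_{i\in J}\operatorname{Var}g_i=\frac12\mathbb E\sum_{i\in J}(g_i-g_i')^2\ge50\mu\ell t^2>22t^2\sum_{i\in J}\Pr(g_i\ne0).$$
Lemma 12 gives $i\in J$ and $w_0\in t\mathbb Z$ such that $A_-=\{g\in A':g_i\le w_0\}$ and $A_+=\{g\in A':g_i\ge w_0+t\}$ are nonempty and $\sqrt{|A_-|}+\sqrt{|A_+|}\ge\sqrt{|A'|}$.

A pair shattered by $A_-$ or $A_+$ is shattered by $A'$. A pair shattered by both cannot involve the coordinate $i$. Adjoining $(i,w_0)$ to it gives a pair that is shattered by $A'$ and by neither of $A_\pm$, and this map is injective. Thus $\Sigma(A')\ge\Sigma(A_-)+\Sigma(A_+)$, which completes the induction.

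*Step 3: shattered sets are small.* Suppose $(S,w)$ is shattered and $S\ne\emptyset$. By Hoeffding's inequality and a greedy choice, there are at least $e^{|S|/8}$ subsets of $S$ whose pairwise symmetric differences have size at least $|S|/4$. The corresponding vectors are $t/2$-separated in $L^2$ of the uniform measure on $S$. A ball of radius $t/5$ contains at most one of them, so $|S|\le d:=8D(5/t)^\iota$.

Each coordinate of $w$ has at most $2/t=40/\varepsilon$ possible values. With $x=\ell\varepsilon^3/(2^{15}n)\le1$ and $|J|\le192Ln/(\ell\varepsilon^2)$, we obtain
$$e^{L/2}\le\Sigma(A)\le\sum_{j\le d}\binom{|J|}j\Big(\frac{40}\varepsilon\Big)^j\le x^{-d}e^{40x|J|/\varepsilon}\le x^{-d}e^{L/4}.$$
Hence $L\le4d\log(1/x)$, which is (10). □

We next bound an offset Rademacher average, a device used in [10, 11].

**Lemma 14.** *If $G\subset[-1,1]^n$ has capacity $D$ and $\omega>0$, then*
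$$\mathbb E\sup_{g\in G}\Big(\Big|\sum_i\sigma_ig_i\Big|-\omega|g|_0\Big)_+\le\frac{CD}\omega\log\big(1+\omega\sqrt{n/D}\big).\tag{11}$$

*Proof.* Put $x=\omega^2n/D$. If $x\le1$, the bound $\mathbb EW_n\le C\sqrt{Dn}$ suffices.

If $x>1$, let $\ell_j=2^jC_1D\omega^{-2}\log(e+x)$ with $C_1\ge1$. Then $n/\ell_j\le x$, and for $C_1$ large Lemma 13 gives $\mathbb EW_{\ell_j}\le\omega\ell_j/4$ for all $j\ge0$. As a function of the signs, $W_\ell$ is convex and $\sqrt\ell$-Lipschitz. Convex concentration [15, Theorem 6.10] therefore gives $\Pr(W_\ell>\mathbb EW_\ell+y)\le e^{-y^2/(8\ell)}$. Sorting the vectors by $|g|_0$, we bound the left side of (11) by
$$\mathbb EW_{\ell_0}+\sum_{j\ge1}\mathbb E\Big(W_{\ell_j}-\frac{\omega\ell_j}2\Big)_+\le\frac{\omega\ell_0}4+\frac{16}\omega\sum_{j\ge1}e^{-\omega^2\ell_j/128}.$$
Since $\omega^2\ell_j\ge2^j$, this is at most $CD\omega^{-1}\log(e+x)$, as required. □

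**Proposition 15.** *Let $\mathscr G$ be a countable class of measurable functions on $Z$ with capacity $D$. For $\eta>0$,*
$$\mathbb E\sup_{g\in\mathscr G}\Big(|(P-P_m)g|-\eta(P+P_m)(\gamma\mathbf 1_{g\ne0})\Big)_+\le C\eta\,\Phi\Big(\frac D{m\eta^2}\Big).\tag{12}$$

*Proof.* By Jensen's inequality, we may replace $P$ in both places by the empirical measure of an independent sample. Exchanging corresponding points of the two samples does not change the subtracted term. The left side is therefore at most
$$\frac2m\mathbb E\sup_g\Big(\Big|\sum_i\sigma_ig(z_i)\Big|-\eta\sum_i\gamma(x_i)\mathbf 1_{g(z_i)\ne0}\Big)_+.$$
Split the indices according to the set $X_j$ containing $x_i$, and take the supremum separately in each part. Conditionally on the sample, apply Lemma 14 to part $j$ with $\omega=\eta2^{-j-1}$. The right side of (11) is concave in $n$, and part $j$ has expected size $m\pi_j$. Jensen's inequality and summation over $j$ give (12). □

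For a measurable $\psi:Z\times[-2,2]\to\mathbb R$, write $\psi_f(z)=\psi(z,u_f(x))$. If $|\psi|\le1$ and $\psi$ is $M$-Lipschitz in its second argument, with $M\ge1$, then (4) shows that $\{\psi_f:f\in\mathscr H\}$ has capacity $\max\{a,1\}M^\iota$. Let $[u]_h$ denote the projection of $u$ onto $[-h,h]$.

**Proposition 16.** *Let $\rho\in\mathscr P(p,q,B)$ and let $\mathscr H$ satisfy (4). There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le CR_r(m)^q$ such that*
$$|(P-P_m)g_f|\le\tfrac18Pg_f+\Xi\qquad\text{for all }f\in\mathscr H.\tag{13}$$

*Proof.* Let $\psi(z,\cdot)$ be $1$-Lipschitz with $\psi(z,0)=0$, and fix $0<\eta\le1$. Then
$$\psi(z,u)=\sum_{k=0}^K\big(\psi(z,[u]_{2h_k})-\psi(z,[u]_{h_k})\big)+\psi(z,[u]_{h_K}).$$
The $k$th summand is bounded by $h_k$, is $2$-Lipschitz, and vanishes for $|u|\le h_k$. After division by $h_k$ it generates a class of capacity $Ch_k^{-\iota}$. Apply Proposition 15 with $\eta h_k^{q-1}/2$ in place of $\eta$, and use (8). Uniformly in $f$, the deviation of this summand is at most
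$$\frac\eta2h_k^q(P+P_m)(\gamma\mathbf 1_{|u_f|>h_k})+\Xi_k,\qquad\mathbb E\Xi_k\le C_\eta h_k^q\Phi(v_k).$$
For the last term, symmetrization and Lemma 13 with $\ell=n=m$ bound the expected supremum of the deviation by $Ch_K(h_K^{-\iota}/m)^{1/2}=Ch_K^q\sqrt{v_K}\le Ch_K^q$.

Now $\sum_kh_k^q\mathbf 1_{|u|>h_k}\le2|u|^q$. Lemma 11 with $s=r$ thus yields
$$|(P-P_m)\psi_f|\le\eta(P+P_m)(\gamma|u_f|^q)+\Xi_\psi,\qquad\mathbb E\Xi_\psi\le C_\eta R_r(m)^q.\tag{14}$$

First use (14) with $\psi=\gamma(x)|u|^q/(q2^{q-1})$ and $\eta=1/(q2^q)$. It gives $P_m(\gamma|u_f|^q)\le3P(\gamma|u_f|^q)+\Xi'$ with $\mathbb E\Xi'\le CR_r(m)^q$. Then use (14) with $\psi_f=g_f$ and $\eta=2^{1-q}/(32q)$. Together with the first inequality in (7), these two bounds give (13). □

### 3.3. Bounding the Total Error

The general result does not require $f^*\in\mathscr H$, and it improves [1, Theorem 15] in the same way.

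**Theorem 17.** *Let $\rho\in\mathscr P(p,q,B)$ and let $\mathscr H$ satisfy (4). With confidence $1-\delta$,*
$$c\|f_{\mathbf z}-f^*\|_r^q\le Pg_{f_{\mathbf z}}\le3\inf_{f\in\mathscr H}Pg_f+C\Delta(m,\delta)^q.$$

*Proof.* The first inequality follows from (7). Put $\varsigma=\log(2/\delta)$. Since $Pg_f\le2$, we may assume $\varsigma\le m$.

We use Talagrand's inequality in the following form [16]. If a countable class has $|g-Pg|\le M$ and $\operatorname{Var}g\le\sigma^2$, then with probability at least $1-e^{-\varsigma}$ the variable $V=\sup_g|(P-P_m)g|$ satisfies
$$V\le2\mathbb EV+\sigma\sqrt{2\varsigma/m}+4M\varsigma/(3m).$$
Apply it to the functions $g_f/(Pg_f+R)$, where $R=C_2\Delta(m,\delta)^q$. We can take $M=4/R$ and, by (7), $\sigma^2=CR^{\theta-2}$. Proposition 16 gives $\mathbb EV\le1/8+C/C_2$. Also $R\ge C_2(\varsigma/m)^{1/(2-\theta)}\ge C_2\varsigma/m$. For $C_2$ large, we therefore have $V\le1/2$ with confidence $1-\delta$, that is,
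$$|(P-P_m)g_f|\le\tfrac12(Pg_f+R)\qquad\text{for all }f\in\mathscr H.\tag{15}$$
On this event, $Pg_{f_{\mathbf z}}\le2P_mg_{f_{\mathbf z}}+R\le2P_mg_f+R\le3Pg_f+2R$ for every $f\in\mathscr H$. □

*Proof of Theorem 3.* When $f^*\in\mathscr H$, the infimum in Theorem 17 is zero. □

*Proof of Theorem 6.* Fix $k\le K$ and put $h=h_k$, $\varphi=\varphi_h$, and $\eta=\frac18(h/8)^{q-1}$. Let $\zeta(z,u)\in[-1,1]$ be $2/h$-Lipschitz in $u$, and let $\psi=\varphi^2\zeta$. Write
$$\varphi^2=\sum_{j\ge0}\phi_j,\qquad\phi_j=\min\{\varphi,2^{-j}\}^2-\min\{\varphi,2^{-j-1}\}^2.$$
The function $4^j\phi_j\zeta$ is bounded by $1$, is $2^{j+2}/h$-Lipschitz, and vanishes where $\varphi\le2^{-j-1}$. Moreover, $\sum_j4^{-j}\mathbf 1_{\varphi>2^{-j-1}}\le6\varphi^2$. Apply Proposition 15 with $\eta/6$ to each of the resulting classes, multiply by $4^{-j}$, and sum. This gives
$$|(P-P_m)\psi_f|\le\eta(P+P_m)(\gamma\varphi(u_f)^2)+\Xi_\zeta\qquad\text{for all }f\in\mathscr H,\tag{16}$$
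where, by (8) and $\iota<2$,
$$\mathbb E\Xi_\zeta\le C\eta\Phi(v_k)\sum_j2^{j(\iota-2)}\le C\eta\Phi(v_k).$$

The choice $\zeta=\gamma(x)$ shows that $P_m(\gamma\varphi(u_f)^2)\le3P(\gamma\varphi(u_f)^2)+2\Xi_\gamma$. Next choose
$$\zeta(z,u)=[u/h]_1\big(\chi_h(f^*(x)+u/2-y)-\tau\big),$$
so that $P_m\psi_f=T_h(f,f^*)$. For $u>h$, the value of $\chi_h$ here is at least $\mathbf 1_{y\le f^*(x)+h/4}$. For $u<-h$, it is at most $\mathbf 1_{y\le f^*(x)-h/4}$. Hence (3) gives $P\psi_f\ge8\eta P(\gamma\varphi(u_f)^2)$. Combining these facts with (16), we obtain
$$T_h(f,f^*)\ge4\eta P(\gamma\varphi(u_f)^2)-\Xi\quad\text{for all }f\in\mathscr H,\qquad\mathbb E\Xi\le C\eta\Phi(v_k).\tag{17}$$

By antisymmetry, $\sup_gT_h(f^*,g)\le\Xi$. Since $f^*\in\mathscr H$, the definition of $\hat f_k$ gives $T_h(\hat f_k,f^*)\le\Xi+1/m$. Let $E_k=\{|\hat f_k-f^*|>2h_k\}$, a set on which $\varphi(u_{\hat f_k})=1$. From (17), (8), and $1/(m\eta)\le Cv_k$, we get
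$$\mathbb E\,P(\gamma\mathbf 1_{E_k})\le\frac{2\mathbb E\Xi+1/m}{4\eta}\le C\Phi(v_k).\tag{18}$$

If $x\notin E_0\cup\dots\cup E_k$, then $|\hat f_j(x)-\hat f_{j-1}(x)|\le6h_j$ for $1\le j\le k$. Hence $\tilde f_k(x)=\hat f_k(x)$. Later steps move this value by at most $6h_k$ in total, so $|\tilde f_{\mathbf z}(x)-f^*(x)|\le8h_k$. Since $E_0$ is empty, considering the first $k$ with $x\in E_k$ gives
$$|\tilde f_{\mathbf z}-f^*|^b\le16^b\Big(h_K^b+\sum_{k=1}^Kh_k^b\mathbf 1_{E_k}\Big),\qquad b=\frac{s(p+1)}p.$$
By (7), (18), and Lemma 11, $\mathbb E\|\tilde f_{\mathbf z}-f^*\|_s^b\le CR_s(m)^b$. As $b\ge s$, Jensen's inequality finishes the proof. □

### 3.4. Lower Bounds

We use Assouad's method [17] at several amplitudes at once. For $p=\infty$, a logarithm comes from sparse alternatives, as in the classification bounds of [4].

*Proof of Theorem 4. The class.* Let $t_k=c_0h_k$ with $0<c_0\le1/4$, and let $d_k=\lceil2^{k\iota}\rceil$. The set $X$ consists of a point $x_\infty$ and, for each level $k\ge0$, of $d_k$ disjoint *cells*. A cell has two points if $p<\infty$ and countably infinitely many if $p=\infty$. A function belongs to $\mathscr H_0$ if it vanishes at $x_\infty$ and, in each cell of level $k$, equals $t_k$ at no more than one point and $0$ elsewhere. For $p<\infty$, view $X$ as a one-point compactification with limit point $x_\infty$. Then $\mathscr H_0$ is closed and equicontinuous, hence compact in $C(X)$.

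To check (4), note that one ball suffices if $\varepsilon\ge c_0$. Otherwise fix an empirical measure $Q$ and put $\epsilon_k=\varepsilon/(2t_k)$. Set a function to zero on the levels with $\epsilon_k\ge1$, and at those points of the other levels whose $Q$-mass is below $\epsilon_k^3/d_k$. The squared error is at most
$$\frac{\varepsilon^2}4\Big(1+\sum_{\epsilon_k<1}\epsilon_k\Big)\le\varepsilon^2.$$
At most $d_k\epsilon_k^{-3}$ points remain on level $k$. By the arithmetic-geometric mean inequality, they carry at most $(1+\epsilon_k^{-3})^{d_k}$ patterns. Since $d_k\le2(2c_0\epsilon_k/\varepsilon)^\iota$,
$$\log\mathcal N_2(\mathscr H_0,\varepsilon)\le2\Big(\frac{2c_0}\varepsilon\Big)^\iota\sum_{\epsilon_k<1}\epsilon_k^\iota\log(1+\epsilon_k^{-3})\le C_\iota c_0^\iota\varepsilon^{-\iota}.$$
Thus (4) holds for small $c_0$.

*The conditional distributions.* Put $\tau_0=\min\{\tau,1-\tau\}$ and $\gamma_0=\tau_0/8$. For $q>1$, let $U_t$ be the distribution symmetric about $t$ with $U_t((t,t+y))=(2y)^{q-1}/2$ for $0<y\le1/2$. For $q=1$, let $U_t$ be the point mass $\delta_t$. For $0<t\le1/4$, $0<\gamma\le\gamma_0$, and $i\in\{0,1\}$, define
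$$Q^i_{t,\gamma}=2\gamma(U_0+U_t)+w_i\delta_{-1}+(1-4\gamma-w_i)\delta_1,\qquad w_i=\tau-2\gamma+(-1)^i\gamma(2t)^{q-1}.$$
For $q>1$, the distribution function of $Q^i_{t,\gamma}$ equals $\tau$ at the point $it$, and each adjacent open interval of length $y\le1/2$ has mass at least $\gamma(2y)^{q-1}$. For $q=1$, it jumps from $\tau-\gamma$ to $\tau+\gamma$ at $it$. In both cases $it$ is the unique quantile, and it is of type $q$ with constant $\gamma$. The two distributions differ only at $\pm1$, where all masses are at least $\tau_0/2$. Hence
$$\chi^2(Q^1_{t,\gamma}\,\|\,Q^0_{t,\gamma})\le\frac{16\gamma^2(2t)^{2q-2}}{\tau_0}\le\frac18\Big(\frac\gamma{\gamma_0}\Big)^2(2t)^{2q-2}.\tag{19}$$
In every construction below, unused mass is placed at $x_\infty$ with conditional distribution $Q^0_{1/4,\gamma_0}$.

*Part (i).* Take a finite set $I$ of levels. In each cell of level $k\in I$, give mass $\nu_k/d_k$ to each of $N_k\ge2$ points. Mark one of them uniformly at random, independently across cells. Use $Q^1_{t_k,\gamma_k}$ at the marked point and $Q^0_{t_k,\gamma_k}$ at the others. Then $f^*\in\mathscr H_0$. We require
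$$\sum_{k\in I}N_k\nu_k\le1,\qquad\|\gamma^{-1}\|_p\le B,\qquad(\gamma_k/\gamma_0)^2\nu_k\le v_k\log N_k.\tag{20}$$

Fix a cell of level $k$ and all marks outside it. Let $\rho_j$ be the distribution with the $j$th point of this cell marked, and $\rho_0$ the one with no mark there. By (19) and (20),
$$\int\Big(\frac{d\rho_j^m}{d\rho_0^m}\Big)^2d\rho_0^m\le\exp\Big(\frac{(\gamma_k/\gamma_0)^2\nu_k}{8v_k}\Big)\le N_k^{1/8}.$$
Let $\hat\jmath$ maximize $\hat f$ over the $N_k$ points. Two applications of the Cauchy–Schwarz inequality give
$$\frac1{N_k}\sum_j\rho_j^m(\hat\jmath=j)\le N_k^{-15/16}\sum_j\sqrt{\rho_0^m(\hat\jmath=j)}\le N_k^{-7/16}<\frac34.$$
If $\hat\jmath$ is not the mark, then $|\hat f-f^*|\ge t_k/2$ at $\hat\jmath$ or at the mark.

Let $T$ be the sum of $\nu_kt_k^s/d_k$ over the cells where $\hat\jmath$ is wrong, and let $T_0=\sum_{k\in I}\nu_kt_k^s$. Then $0\le T\le T_0$ and $\mathbb ET\ge T_0/4$, so $\Pr(T\ge T_0/8)\ge1/7$. Hence some choice of marks satisfies
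$$\Pr\Big(\|\hat f-f^*\|_s^s\ge c\sum_{k\in I}\nu_kh_k^s\Big)\ge\frac17.\tag{21}$$

For $p<\infty$, put $n=|I|$ and choose
$$N_k=2,\qquad\nu_k=\frac{(nv_k)^\alpha}{2n},\qquad\gamma_k=\gamma_0(nv_k)^{1/(p+2)}.$$
If $nv_k\le1$ on $I$, then (20) holds, because $\sum_k2\nu_k\gamma_k^{-p}=\gamma_0^{-p}$ and $(\gamma_k/\gamma_0)^2\nu_k=v_k/2$. The sum in (21) equals $\frac12n^{\alpha-1}m^{-\alpha}\sum_{k\in I}h_k^{s-\alpha\kappa}$. Take $I=\{K\}$ if $s<\alpha\kappa$, and $I=\{0\}$ if $s>\alpha\kappa$. If $s=\alpha\kappa$, take $I=\{0,\dots,\lfloor K/2\rfloor\}$. In this last case $nv_k\le(K+1)m^{-1/2}\le1$ for large $m$, and $I=\{0\}$ handles bounded $m$. In each case the sum is at least $cR_s(m)^s$.

For $p=\infty$, choose
$$I=\{0,\dots,K\},\qquad\gamma_k=\gamma_0,\qquad N_k=\lceil2v_k^{-1/2}\rceil,\qquad\nu_k=c_1v_k\log N_k.$$
Since $N_k\nu_k\le Cc_1v_k^{1/4}$, (20) holds for small $c_1$. Also $\log N_k\ge c(K+1-k)$, so (9) and (21) give the claim.

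*Part (ii).* Part (i) supplies the term $R_r(m)$, so it suffices to obtain the second term of $\Delta(m,\delta)$. Let $\varsigma=\log(2/\delta)\le m$. Give mass $\nu$ to one point of level $k$, and use there either $Q^0_{t_k,\gamma}$ or $Q^1_{t_k,\gamma}$, with $\gamma=\gamma_0\nu^{1/p}$. Both distributions belong to $\mathscr P(p,q,B)$. By (19), the Kullback–Leibler divergence between the two sample laws is at most $m\nu^{1/\alpha}h_k^{2q-2}/8$.

If $r\le2$, take $k=0$ and $\nu=(\varsigma/m)^\alpha$. If $r>2$, take $\nu=1$ and the least $k$ with $h_k^{2q-2}\le\varsigma/m$. In both cases the divergence is at most $\varsigma/8$. By [17, Theorem 2.2], every test then errs under one of the two laws with probability at least $e^{-\varsigma/8}/4$, which exceeds $\delta$ for $\delta\le1/8$. Apply this to the test that compares $\hat f$ with $t_k/2$ at the chosen point. When it errs,
$$\|\hat f-f^*\|_r\ge\tfrac12t_k\nu^{1/r}\ge c(\varsigma/m)^{1/(2q-\min\{r,2\})}.\qquad\square$$

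*Proof of Proposition 7.* We build a class in which fitting the noise at one amplitude forces an error at another. Keep the notation above. Let $k=0$ if $r+\iota\le2$, and $k=K$ otherwise. With $\beta=(1+\alpha)/2$, put $\epsilon=h_k^qv_k^\beta\le1$. Then
$$\epsilon\asymp m^{-q\vartheta^*}=\max\{m^{-\beta},m^{-q/\kappa}\}.\tag{22}$$

Take a set $A$ of $d_k$ points, each with mass $\nu=v_k^\alpha/(2d_k)$ and conditional distribution $Q^0_{t_k,\gamma}$, where $\gamma=\bar\gamma v_k^{1/(p+2)}$ and $\bar\gamma\le\gamma_0$ is a small constant. Let $(\mu,h)=(1,\epsilon^{1/q})$ if $s\le r$, and $(\mu,h)=(\epsilon^{p/(p+1)},1)$ if $s>r$. Add a point $x'$ with mass $\mu/2$ and conditional distribution $Q^0_{t',\gamma_0\mu^{1/p}}$, where $t'=c_2h$ and $c_2\le c_0$. Then $f^*=0$, and $\rho\in\mathscr P(p,q,B)$ for $B\ge2^{1/p}/\bar\gamma$.

Let $\mathscr H$ consist of $0$ and all functions that equal $t'$ at $x'$, take values in $\{0,t_k\}$ on $A$, and vanish at $x_\infty$. Its covering number is $1$ for $\varepsilon\ge c_0$, at most $2$ for $\varepsilon\ge t_k$, and always at most $2^{d_k}+1$. So (4) holds for small $c_0$.

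For $x\in A$ let $S_x=\sum_{i:x_i=x}(L_\tau(y_i-t_k)-L_\tau(y_i))$, a sum of $m$ independent terms bounded by $t_k$. Put $\sigma=t_k\sqrt{m\nu}$. We have $m\nu\ge1/4$ and $m\nu\gamma^2h_k^{2q-2}\le\bar\gamma^2$. Hence
$$0\le\mathbb ES_x\le Cm\nu\gamma t_k^q\le C\bar\gamma\sigma,\qquad c\sigma^2\le\operatorname{Var}S_x\le\sigma^2,\qquad\mathbb E(S_x-\mathbb ES_x)^4\le C\sigma^4.$$
The lower variance bound comes from the atoms at $\pm1$, and these constants do not depend on $\bar\gamma$. Hölder's inequality gives $\mathbb E|S_x-\mathbb ES_x|\ge c\sigma$. For small $\bar\gamma$, therefore,
$$\mathbb E(-S_x)_+\ge\tfrac12\mathbb E|S_x-\mathbb ES_x|-\mathbb ES_x\ge c\sigma.$$
Thus $G=\sum_{x\in A}(-S_x)_+$ satisfies $\mathbb EG\asymp(\mathbb EG^2)^{1/2}\asymp d_k\sigma\asymp m\epsilon$. By the Paley–Zygmund inequality, $\Pr(G\ge cm\epsilon)\ge c$.

Define $S_{x'}$ in the same way with $t'$. We have $\mu^{1+1/p}h^q=\epsilon$, and (22) gives $m\mu^{1+2/p}h^{2q-2}\ge c$. Hence
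$$\mathbb E|S_{x'}|\le Cm\mu^{1+1/p}(t')^q+t'\sqrt{m\mu}\le Cc_2m\epsilon.$$
For small $c_2$, Markov's inequality shows that $G>S_{x'}$ with probability at least $c$. On this event $0$ is not an empirical minimizer. Every minimizer then equals $t'$ at $x'$, so
$$\|f_{\mathbf z}\|_s\ge t'(\mu/2)^{1/s}\ge c\,\epsilon^{\min\{1,r/s\}/q}.$$
Now apply (22). □

## 4. Further Discussions

The variance-expectation bound does not distinguish a small error on a large set from a large error on a small set. Condition (4) holds for all empirical measures, so it limits the number of independent errors of size $h$ to order $h^{-\iota}$, however small the set that carries them. Lemma 13 makes this usable, and it is the source of the gain over (2). Our proof does not apply when the entropy is bounded only in $L^2_{\rho_X}$ for the true marginal.

Optimality here refers to the worst case over hypothesis spaces satisfying (4) and distributions in $\mathscr P(p,q,B)$. A particular space or marginal may allow faster rates. We also make no claim that $\tilde f_{\mathbf z}$ can be computed efficiently.

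The proof of Theorem 4 works for every $\iota>0$, while the upper bounds use $\iota<2$. We leave open whether $R_s(m)$, with the same logarithmic factors, can be attained for $\iota\ge2$.
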